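\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\Swin{S_{\rm win}}
\def\gwin{\gamma_{\rm win}}
\def\Mwin{M_{\rm win}}
\def\lg{\underline{\gamma}}
\def\ug{\overline{\gamma}}
\def\lz{\underline{\zeta}}
\def\uz{\overline{\zeta}}

\begin{document}
\title{Two-Sided Bounds for Window Flow Control Systems with I.I.D.\ or Markov-Modulated Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We sharpen the analysis by Shekaramiz, Liebeherr, and Burchard of window flow control with random service, window size $w$, and feedback delay $d$. For every non-negative i.i.d.\ service, we give upper and lower bounds on the effective capacity at exponent $\theta>0$ that differ by at most $1/(\theta d)$ and determine the loss due to feedback within a factor of two. For non-constant service with finite mean and fixed $\theta$, the lower bound captures this loss exactly as $d\to\infty$, if $w/d$ converges to a value between the effective capacity and the mean rate of the server. For exponential service we compute the effective capacity exactly. The two-sided bounds extend to service modulated by a finite Markov chain with positive transition probabilities, with constants that depend only on the transition matrix.
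\end{abstract}

\section{Introduction}

In the network calculus, a window flow control loop acts like a single server whose service is given by a subadditive closure \cite{ACOR,CCLT}. When the server inside the loop is random, this closure is a minimum of exponentially many dependent sums. Shekaramiz, Liebeherr, and Burchard \cite{SLB} estimated it with the moment-generating function (MGF) calculus of \cite{Fidler}. If the amounts $c_k$ of service in the time slots are i.i.d., their Theorem~2 bounds the equivalent service $\Swin$ of a loop with window size $w$ and feedback delay $d$ by
\begin{equation}\label{eq:old}
E\bigl[e^{-\theta \Swin(s,t)}\bigr]\le \bigl(M^d+d\,e^{-\theta w}\bigr)^{\lfloor (t-s)/d\rfloor},\qquad M=E[e^{-\theta c_k}],\quad\theta>0 .
\end{equation}
Their Theorem~3 is the analogue for a positively correlated two-state Markov-modulated server. Beck and Schmitt \cite{BS} treated general servers by tracking their deviation from subadditivity. Later work estimated the service of a loop from measurements \cite{LF}, or analyzed more complex deterministic loops \cite{HWS,Bouillard}. We know of no sharpening of Eq.~\eqref{eq:old}.

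Let $\gamma_S$ and $\gwin$ be the effective capacities without and with feedback. Eq.~\eqref{eq:old} gives a lower bound on $\gwin$, and the opposing bound in \cite{SLB} is $\min\{\gamma_S,w/d\}$. The distance between the two can be as large as $\log(1+d)/(\theta d)$, and the lower bound tends to $-\infty$ as $\theta\to0$.

In this paper, we replace the union bound behind Eq.~\eqref{eq:old} by a renewal inequality, and obtain the following results.
\begin{itemize}
\item For every non-negative i.i.d.\ service and all $\theta,w,d$, we find bounds $\lg\le\gwin\le\ug$ with $\ug-\lg\le 1/(\theta d)$. They also determine the loss $\gamma_S-\gwin$ within a factor of two, and they coincide for $d=1$. The resulting MGF bound is never weaker than Eq.~\eqref{eq:old} (Theorem~\ref{thm:vbr}).
\item Let the i.i.d.\ service be non-constant with finite mean $C$, and fix $\theta$. If $d\to\infty$ and $w/d$ converges to a point of $[\gamma_S,C)$, then $\lg$ gives the loss asymptotically exactly, and we identify the constant (Theorem~\ref{thm:sharp}).
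\item For i.i.d.\ exponential service, the first numerical example of \cite{SLB}, we compute $\gwin$ and the average rate exactly (Theorem~\ref{thm:exp}). This yields the sharp square-root law for the average rate of every i.i.d.\ server with finite positive variance (Corollary~\ref{cor:sqrt}).
\item For service modulated by a finite Markov chain with positive transition probabilities, the gap between our bounds is at most $(1+2\log R)/(\theta d)$, where $R$ depends only on the transition matrix (Theorem~\ref{thm:mm}). This strengthens Theorem~3 and Corollary~4 of \cite{SLB}.
\end{itemize}

Several of our tools come from other areas. Maxima of sliding sums were used to study open-loop window control in \cite{BW}. The constant in Theorem~\ref{thm:sharp} is of the type introduced by Pickands \cite{Pickands}, and we evaluate it by a change of measure familiar from scan statistics \cite{SY}. Our system is a max-plus linear recursion, a class whose growth rates are rarely known in closed form \cite{BH}. It is a cylindrical version of the percolation model of \cite{Sep}, and the invariant law in Theorem~\ref{thm:exp} is a conditioned product form, related to those in \cite{Martin}. The eigenfunction in that theorem follows the Bethe ansatz for exclusion processes \cite{DL,Schutz}.

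We consider one loop with fixed $w$ and $d$. The $c_k$ are non-negative throughout, so leftover service models with negative increments are not covered.

Sec.~\ref{sec:prelim} fixes notation. Sec.~\ref{sec:path} derives the renewal inequality. We apply it to i.i.d.\ service in Sec.~\ref{sec:vbr} and to Markov-modulated service in Sec.~\ref{sec:mm}. Sec.~\ref{sec:concl} concludes.

\section{Bivariate Network Calculus}\label{sec:prelim}

Time is discrete. The server offers the service $S(s,t)=\sum_{k=s}^{t-1}c_k$ in $[s,t)$, where $(c_k)_{k\in\mathbb Z}$ is a stationary sequence of non-negative random variables. We set $S(s,t)=0$ for $t\le s$, and write $[u]^+=\max\{u,0\}$.

For $\theta>0$, the MGF and the effective capacity \cite{WN} of a service process $S$ are
\[
M_S(-\theta,s,t)=E\bigl[e^{-\theta S(s,t)}\bigr],\qquad
\gamma_S=\gamma_S(-\theta)=-\lim_{t\to\infty}\frac1{\theta t}\log M_S(-\theta,0,t).
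\]
Upper bounds on the MGF translate into statistical service curves, backlog bounds, and delay bounds \cite{Fidler}. We usually suppress $\theta$, and abbreviate $\Mwin(t)=M_{\Swin}(-\theta,0,t)$. The average rate with feedback is $C_{\rm win}=\lim_{t\to\infty}E[\Swin(0,t)]/t$.

\section{A Renewal Analysis of Stochastic Feedback}\label{sec:path}

\subsection{Model description}

The loop admits at most $w>0$ units of unacknowledged traffic, and acknowledgements are delayed by an integer number $d\ge1$ of slots. By \cite[Eqs.~(14), (15)]{SLB}, its equivalent service process is
\begin{equation}\label{eq:swin}
\Swin(s,t)=\min_{n\ge0}\ \min_{s=\tau_0\le\dots\le\tau_n\le t}
\Bigl\{\sum_{i=1}^nS(\tau_{i-1},\tau_i-d)+S(\tau_n,t)+nw\Bigr\}.
\end{equation}
We work with the \emph{impediment} $I=S-\Swin$, the service that is lost to feedback. For fixed $\theta>0$ and a time $t$, define
\begin{equation}\label{eq:FG}
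F_t=e^{\theta I(0,t)},\qquad g_j=e^{\theta(S(t-d-j,\,t-j)-w)},\qquad G_j=\max\{1,g_0,\dots,g_j\},\qquad G_{-1}=0 .
\end{equation}
Note that $F_{t-d-j}$ depends only on slots before $t-d-j$, while $G_0,\dots,G_j$ depend only on slots in $[t-d-j,t)$.

\subsection{The impediment process}

A \emph{packing} of $[s,t)$ is a possibly empty family of disjoint subintervals, each with at most $d$ slots. Its weight is the sum of the $c_k$ that it covers, minus $w$ for each interval. The first lemma develops the geometric interpretation of \cite[Lemma~3]{SLB}.

\begin{lemma}\label{lem:pack}
$I(s,t)$ is the largest weight of a packing of $[s,t)$. Moreover:
\begin{enumerate}
\item[(a)] $0\le I(s,t)-I(s,u)-I(u,t)\le w$ for $s\le u\le t$, and $F_t$ is non-decreasing in $t$.
\item[(b)] For $t\ge2d-1$ and $i\in\{0,1\}$,
\[
F_{t-i}=\max\Bigl\{F_{t-d},\ \max_{i\le j<d}F_{t-d-j}\,g_j\Bigr\}.
\]
\item[(c)] The process $X_t=\Swin(0,t)$, with $X_t=0$ for $t\le0$, satisfies
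\[
X_t=\min\{X_{t-1}+c_{t-1},\,X_{t-d}+w\}\qquad(t\ge1).
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The slots omitted from the sum in Eq.~\eqref{eq:swin} form the disjoint intervals $[\max\{\tau_{i-1},\tau_i-d\},\tau_i)$, each with at most $d$ slots. Conversely, if the $\tau_i$ are the right endpoints of a packing, then the omitted slots include all covered slots. This proves the first claim.

For (a), packings of $[s,u)$ and $[u,t)$ can be joined, and a packing of $[s,t)$ can be cut at $u$ at a cost of at most $w$. Monotonicity follows since $I\ge0$.

For (b) and (c), we use that the last interval of a packing can be extended to the left until it has $d$ slots or reaches time $0$. Earlier intervals are trimmed, and dropped if they become empty. The covered set grows and the number of intervals does not, so the weight does not decrease. An optimal packing of $[0,t-i)$ either lies in $[0,t-d)$, or its last interval ends at $t-j$ with $i\le j<d$ and can be taken to be $[t-d-j,t-j)$. This gives `$\le$' in (b), and `$\ge$' is clear. For (c), distinguish whether slot $t-1$ is covered.
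\end{IEEEproof}

A union bound would replace the maximum in (b) by a sum. This is wasteful, because neighboring $g_j$ share all but two slots. The next lemma charges each $g_j$ only for the amount by which it exceeds its predecessors.

\begin{lemma}\label{lem:renew}
For $t\ge2d-1$ and $0\le j<d$,
\begin{equation}\label{eq:renew}
F_{t-d-j}\,G_j\ \le\ F_t\ \le\ \sum_{i=0}^{d-1}F_{t-d-i}\,(G_i-G_{i-1}).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The left inequality follows from Lemma~\ref{lem:pack}(a), since $G_j\le e^{\theta I(t-d-j,t)}$. By Lemma~\ref{lem:pack}(b), there is a random index $k<d$ with
\[
F_t\le F_{t-d-k}\,G_k=\sum_{i=0}^kF_{t-d-k}\,(G_i-G_{i-1}).
\]
Now use $F_{t-d-k}\le F_{t-d-i}$ for $i\le k$, and add the non-negative terms with $i>k$.
\end{IEEEproof}

The third lemma compares the two sides of Eq.~\eqref{eq:renew} in expectation. Let $Q$ be a law under which $(c_k)$ is stationary and $g_0$ is integrable, and set
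\begin{equation}\label{eq:A}
A_j=E_Q[G_j],\qquad a_j=E_Q[G_j-G_{j-1}]\qquad(0\le j<d).
\end{equation}

\begin{lemma}\label{lem:jensen}
If $\zeta\ge1$ and $A_j\le K\zeta^j$ for $0\le j<d$, then $\sum_{j=0}^{d-1}a_j\zeta^{-j}\le eK$.
\end{lemma}

\begin{IEEEproof}
For $\zeta=1$ the sum is $A_{d-1}\le K$, so let $\zeta>1$. For $1\le j\le d-2$, stationarity gives
\[
a_{j+1}=E_Q\bigl[g_{j+1}-\max\{1,g_0,\dots,g_j\}\bigr]^+\le E_Q\bigl[g_{j+1}-\max\{1,g_1,\dots,g_j\}\bigr]^+=a_j .
\]
Put $A_j=A_{d-1}$ for $j\ge d$. Then the linear interpolation $A(\cdot)$ of $(A_j)_{j\ge0}$ is concave. Let $T$ be geometric with $\Pr(T\ge j)=\zeta^{-j}$, and write $E[T]=1/(\zeta-1)=k+v$ with $k$ an integer and $0\le v<1$. By Jensen's inequality,
\[
\sum_{j=0}^{d-1}a_j\zeta^{-j}=E[A_T]\le A(k+v)\le K\zeta^k\bigl(1+v(\zeta-1)\bigr)\le Ke^{(k+v)(\zeta-1)}=eK .
\]
\end{IEEEproof}

\section{Variable Bit Rate Service with Feedback}\label{sec:vbr}

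A variable bit rate (VBR) server has i.i.d.\ $c_k$, so that $\gamma_S=-\frac1\theta\log M$ with $M=E[e^{-\theta c_k}]$. In this section, $Q$ is the law under which the $c_k$ are i.i.d.\ with density $e^{-\theta c}/M$ relative to their original distribution. Then
\begin{equation}\label{eq:tilt}
\Mwin(t)=M^tf_t,\qquad f_t:=E_Q[F_t],\qquad x:=E_Q[g_j]=e^{-\theta w}M^{-d}.
\end{equation}

\subsection{Bounds for a VBR server with feedback}

The coefficients in Eq.~\eqref{eq:A} are expectations over at most $2d-1$ slots. Since $a_0\ge1$ and $a_j\ge0$, there is a unique $\uz\ge1$ with
\begin{equation}\label{eq:root}
\uz^{\,d}=\sum_{j=0}^{d-1}a_j\,\uz^{\,-j}.
\end{equation}
We set $\lz=\max_{0\le j<d}A_j^{1/(d+j)}$ and
\begin{equation}\label{eq:gam}
\lg=\gamma_S-\frac1\theta\log\uz,\qquad \ug=\gamma_S-\frac1\theta\log\lz .
\end{equation}

\begin{theorem}\label{thm:vbr}
For every VBR server and all $\theta>0$, $w>0$, $d\ge1$, the effective capacity $\gwin$ exists and lies in $[\lg,\ug]$, where
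\begin{equation}\label{eq:gap}
\ug-\lg\ \le\ \min\Bigl\{\frac1{\theta d},\ \frac{d-1}{d}\,(\gamma_S-\ug)\Bigr\}.
\end{equation}
For all $t\ge0$,
\begin{equation}\label{eq:mgf}
e^{-\theta w}e^{-\theta\ug t}\ \le\ \Mwin(t)\ \le\ e^{-\theta[\lg]^+t}\ \le\ \bigl(M^d+d\,e^{-\theta w}\bigr)^{\lfloor t/d\rfloor}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lem:pack}(a) and independence give $f_sf_t\le f_{s+t}\le e^{\theta w}f_sf_t$. By Fekete's lemma, $\zeta=\lim_t f_t^{1/t}$ exists and
\begin{equation}\label{eq:fekete}
e^{-\theta w}\zeta^t\le f_t\le\zeta^t\qquad(t\ge0).
\end{equation}
Hence $\gwin=\gamma_S-\frac1\theta\log\zeta$. Each product in Eq.~\eqref{eq:renew} has independent factors, so for $t\ge2d-1$,
\[
A_jf_{t-d-j}\le f_t\le\sum_{i=0}^{d-1}a_if_{t-d-i}.
\]
Iterating the left inequality gives $\zeta^{d+j}\ge A_j$. The right inequality gives $f_t\le K\uz^{\,t}$ by induction, with $K$ chosen to cover $t\le2d-2$. Thus $\lz\le\zeta\le\uz$. Together with Eq.~\eqref{eq:fekete} and $\gwin\ge0$, this proves $\lg\le\gwin\le\ug$ and the first two inequalities in Eq.~\eqref{eq:mgf}.

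We have $A_j\le\lz^{\,d}\,\uz^{\,j}$, so Lemma~\ref{lem:jensen} and Eq.~\eqref{eq:root} give $\uz^{\,d}\le e\,\lz^{\,d}$. Also, $\uz^{\,d}\le A_{d-1}\le\lz^{\,2d-1}$. Taking logarithms yields Eq.~\eqref{eq:gap}.

Finally, $a_0\le1+x$ and $a_j\le x$ for $j\ge1$. Hence $\uz^{\,d}\le1+dx$, that is, $e^{-\theta d\lg}\le M^d+de^{-\theta w}$. This implies the last inequality in Eq.~\eqref{eq:mgf}.
\end{IEEEproof}

The second term in Eq.~\eqref{eq:gap} shows that $\gamma_S-\lg\le2(\gamma_S-\gwin)$. This relative guarantee holds uniformly as $\theta\to0$, and also for large windows, where the loss is tiny.

To evaluate the coefficients, let $W_n=\sum_{i=1}^n(\tilde c_i-c_i)$, where all terms are independent, $\tilde c_i$ has the tilted distribution, and $c_i$ has the original one. Define
\[
H_j=E\Bigl[\max_{0\le i\le j}e^{\theta W_i}\Bigr],\qquad h_0=1,\quad h_j=H_j-H_{j-1},\qquad
\beta=\frac{E[e^{-\theta c_k/2}]}{\sqrt M}.
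\]
By the Cauchy--Schwarz inequality, $\beta<1$ unless $c_k$ is constant. Spitzer's identity \cite{Spitzer} states that
\begin{equation}\label{eq:spitzer}
\sum_{j\ge0}H_jq^j=\exp\Bigl(\sum_{n\ge1}\frac{q^n}{n}\,E\bigl[e^{\theta[W_n]^+}\bigr]\Bigr)\qquad(0\le q<1).
\end{equation}

\begin{lemma}\label{lem:walk}
For a VBR server:
\begin{enumerate}
\item[(a)] For $1\le j\le d$, we have $E_Q[\max_{0\le i\le j}g_i]=xH_j$ and $E_Q[g_0-\max_{1\le i\le j}g_i]^+=xh_j$. Also, $a_0\le1+x$, and $a_j\le xh_j$ for $1\le j<d$.
\item[(b)] The sequence $h_j$ is non-increasing, with limit
\begin{equation}\label{eq:kappa}
\kappa=\exp\Bigl(-\sum_{n\ge1}\frac1n\,E\bigl[\min\{1,e^{\theta W_n}\}\bigr]\Bigr)\ \ge\ 1-\beta^2 .
\end{equation}
\item[(c)] If $C=E[c_k]<\infty$ and $J=\theta(C-E_Q[c_k])$, then $H_j\le1+\min\{j,\ jJ+\sqrt{2jJ}\}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Weighting $Q$ by $g_0/x$ restores the original distribution on the slots in $[t-d,t)$. For $i\le d$ we have $g_i/g_0=e^{\theta(S(t-d-i,t-d)-S(t-i,t))}$. Under the weighted law, these ratios are jointly distributed as the $e^{\theta W_i}$. This gives the first identity. The second follows by subtracting $E_Q[\max_{1\le i\le j}g_i]=xH_{j-1}$. Finally, for $j\ge1$, $G_j-G_{j-1}\le\max_{i\le j}g_i-\max_{i<j}g_i$.

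(b) By (a) with $d\ge j$, we have $h_j=E[1-\max_{1\le i\le j}e^{\theta W_i}]^+$, which is non-increasing. Its limit equals $\lim_{q\uparrow1}(1-q)^2\sum_jH_jq^j$. Since $E[e^{\theta W_n}]=1$, we have $E[e^{\theta[W_n]^+}]=2-E[\min\{1,e^{\theta W_n}\}]$, and Eq.~\eqref{eq:spitzer} gives the formula for $\kappa$. The lower bound follows from $E[\min\{1,e^{\theta W_n}\}]\le E[e^{\theta W_n/2}]=\beta^{2n}$.

(c) The bound $H_j\le1+j$ follows from $h_j\le1$. For the other bound we use a known sharp form of Doob's inequality \cite{Harremoes}, and include its proof. The process $N_i=e^{\theta W_i}$ is a martingale with $N_0=1$ and $E[N_j\log N_j]=jJ$. Let $N^*=\max_{i\le j}N_i$. Integrating $\Pr(N^*\ge u)\le E[N_j;N^*\ge u]/u$ over $u\ge1$, and applying Jensen's inequality with weight $N_j$, gives
\[
H_j-1\le E[N_j\log N^*]=jJ+E[N_j\log(N^*/N_j)]\le jJ+\log H_j .
\]
The function $u-1-\log u$ increases on $[1,\infty)$. At $u=1+y+\sqrt{2y}$ it is at least $y$, because $u\le e^{\sqrt{2y}}$. Take $y=jJ$.
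\end{IEEEproof}

Thus $\max\{1,xH_j\}\le A_j\le1+xH_j$, where $H_j$ is given by Eq.~\eqref{eq:spitzer}. We also obtain a bound in the closed form of Eq.~\eqref{eq:old}.

\begin{corollary}\label{cor:closed}
Consider a VBR server with finite mean. Let $\nu=\min\{d-1,(x^{1/d}-1)^{-1}\}$ if $x>1$, and $\nu=d-1$ otherwise. Then
\[
\Mwin(t)\le\Bigl(M^d+\bigl(1+\min\{\nu,\ \nu J+\sqrt{2\nu J}\}\bigr)e^{-\theta w}\Bigr)^{t/d}\qquad(t\ge0).
\]
\end{corollary}

\begin{IEEEproof}
Let $T'$ take values in $\{0,\dots,d-1\}$ with $\Pr(T'\ge j)=\uz^{\,-j}$. Since $\uz^{\,d}\ge a_0\ge x$, we have $E[T']\le\nu$. By Eq.~\eqref{eq:root}, $\uz^{\,d}=E[A_{T'}]\le1+xE[H_{T'}]$. The bound in Lemma~\ref{lem:walk}(c) is concave and non-decreasing in $j$, so Jensen's inequality applies. Conclude with $\Mwin(t)\le(M\uz)^t$.
\end{IEEEproof}

As $\theta\to0$, the factor that replaces $d$ tends to one. If $\theta$ and $w/d<\gamma_S$ are fixed, the factor stays bounded as $d\to\infty$. In that case the corollary gives $\gwin\ge w/d-O(1/d)$, whereas Eq.~\eqref{eq:old} loses a term $(\log d)/(\theta d)$.

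\subsection{Quality of the VBR bounds}

We next identify a regime in which the lower bound $\lg$ is asymptotically exact.

\begin{theorem}\label{thm:sharp}
Fix $\theta>0$ and a VBR server with non-constant $c_k$ of finite mean $C$. Let $d\to\infty$, with $w=w(d)$ such that $\gamma_S\le\liminf w/d\le\limsup w/d<C$. Then
\begin{equation}\label{eq:lambert}
\gwin=\gamma_S-\frac1{\theta d}\,\mathcal W\Bigl((\kappa+o(1))\,d\,e^{\theta(d\gamma_S-w)}\Bigr),
\end{equation}
where $\mathcal W$ is the inverse of $u\mapsto ue^u$ on $[0,\infty)$, and $\kappa>0$ is given by Eq.~\eqref{eq:kappa}. Moreover,
\[
\gwin-\lg=o\bigl(\min\{1/d,\ \gamma_S-\gwin\}\bigr).
\]
\end{theorem}

\begin{IEEEproof}
Let $\zeta$ be as in Eq.~\eqref{eq:fekete}. We show that
\begin{equation}\label{eq:squeeze}
(\kappa-o(1))\,x\ \le\ \zeta^d(1-\zeta^{-1})\ \le\ \uz^{\,d}(1-\uz^{\,-1})\ \le\ (\kappa+o(1))\,x .
\end{equation}
The middle inequality holds since $1\le\zeta\le\uz$. Note that $\uz\to1$, because $\uz^{\,d}\le1+dx$ and $x=e^{\theta(d\gamma_S-w)}\le e^{o(d)}$.

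For the right inequality, Eq.~\eqref{eq:root} and Lemma~\ref{lem:walk}(a) give $\uz^{\,d}-1\le x\sum_{j<d}h_j\uz^{\,-j}$. Dividing by $\sum_{j<d}\uz^{\,-j}$, we obtain
\[
\uz^{\,d}(1-\uz^{\,-1})\le x\,\frac{\sum_{j<d}h_j\uz^{\,-j}}{\sum_{j<d}\uz^{\,-j}} .
\]
The weights are at most one and their sum diverges, so this average of the $h_j$ tends to $\kappa$.

For the left inequality, fix $n\ge1$, and let $d>n$ and $t\ge2d$. For non-negative numbers,
\[
\bigl[u-\max\{v,v_1,\dots,v_k\}\bigr]^+\ge[u-v]^+-\sum_{i=1}^k\min\{u,v_i\}.
\]
We apply this to $F_t-F_{t-1}\ge[F_{t-d}\,g_0-F_{t-1}]^+$, expanding $F_{t-1}$ by Lemma~\ref{lem:pack}(b) and taking $v=\max_{1\le j\le n}F_{t-d-j}\,g_j$. Since $F$ is non-decreasing, we get
\begin{align*}
F_t-F_{t-1}\ \ge\ &F_{t-d-n}\Bigl[g_0-\max_{1\le j\le n}g_j\Bigr]^+-F_{t-d}\min\{g_0,1\}\\
&-\sum_{j=n+1}^{d-1}\min\{F_{t-d}\,g_0,\ F_{t-d-j}\,g_j\}.
\end{align*}
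Under $Q$, the first term has mean $f_{t-d-n}\,xh_n\ge f_{t-d-n}\,x\kappa$. The second has mean $f_{t-d}\,x\varepsilon_d$, where $\varepsilon_d=E[\min\{1,e^{-\theta(S(0,d)-w)}\}]$. By the law of large numbers, $\varepsilon_d\to0$. In the sum, we bound each minimum by the geometric mean
\[
e^{-\theta w}\sqrt{F_{t-d}\,F_{t-d-j}\,e^{\theta S(t-d-j,t-d)}}\ \cdot\ e^{\theta S(t-d,t-j)}\ \cdot\ e^{\theta S(t-j,t)/2}.
\]
The three random factors are independent. By the Cauchy--Schwarz inequality, the first has mean at most $(f_{t-d}f_{t-d-j}M^{-j})^{1/2}\le f_{t-d}M^{-j/2}$. The other two have means $M^{j-d}$ and $\beta^jM^{-j/2}$. So the geometric mean has expectation at most $f_{t-d}\,x\beta^j$. With $\eta=\varepsilon_d+\beta^{n+1}/(1-\beta)$, we arrive at
\[
f_t-f_{t-1}\ge x\,(\kappa f_{t-d-n}-\eta f_{t-d})\qquad(t\ge2d).
\]
Multiply by $y^{-t}$ with $y>\zeta$, sum over $t\ge2d$, and divide by $\sum_{t\ge0}f_ty^{-t}$. By Eq.~\eqref{eq:fekete}, this series converges, and its sum tends to infinity as $y\downarrow\zeta$. In the limit,
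\[
\zeta^d(1-\zeta^{-1})\ge x\,(\kappa\zeta^{-n}-\eta).
\]
Letting first $d\to\infty$ and then $n\to\infty$ completes the proof of Eq.~\eqref{eq:squeeze}.

Put $\psi=\log\zeta$ and $\overline\psi=\log\uz$. Both tend to zero, so Eq.~\eqref{eq:squeeze} says that $\psi e^{d\psi}$ and $\overline\psi e^{d\overline\psi}$ are both asymptotic to $\kappa x$. This gives Eq.~\eqref{eq:lambert}. It also gives $(\overline\psi/\psi)\,e^{d(\overline\psi-\psi)}\to1$. Both factors are at least one, so both tend to one, which is the last claim.
\end{IEEEproof}

For comparison, Eq.~\eqref{eq:old} has $\log(1+dx)$ where Eq.~\eqref{eq:lambert} has $\mathcal W(\kappa dx)$. If $w/d$ converges to a point of $(\gamma_S,C)$, it therefore overestimates the loss by the asymptotic factor $1/\kappa$. Lemma~\ref{lem:walk} gives $\kappa=\lim_jH_j/j\le J$. For a server with finite variance $\sigma^2$ we have $J\sim\theta^2\sigma^2$ as $\theta\to0$, so this factor is large for small $\theta$.

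\subsection{Exact evaluation for exponential service}

We now let $c_k$ be exponential with mean one. A general mean $C$ is recovered by replacing $w$ with $w/C$ and $\theta$ with $\theta C$, and multiplying all rates by $C$. Our formula involves certain roots of
\begin{equation}\label{eq:bethe}
y^{d-1}(1-y)\,e^{-wy}=-b\qquad(b>0).
\end{equation}
To specify them, let $n=d-1\ge1$, and define $\Psi(y)=n\log y+\log(1-y)-wy$ for $\operatorname{Im}y>0$, using principal branches.

\begin{lemma}\label{lem:roots}
For $b>0$ and each odd $k$ with $0<k<n$, the equation $\Psi(y)=\log b+ik\pi$ has exactly one solution. These solutions, their conjugates, and, for odd $n$, the unique negative root of Eq.~\eqref{eq:bethe} form $n$ distinct roots $y_1,\dots,y_n$ of Eq.~\eqref{eq:bethe}. They depend continuously on $b$, and tend to zero as $b\to0$.
\end{lemma}

\begin{IEEEproof}
The derivative $\Psi'(y)=n/y+1/(y-1)-w$ has negative imaginary part on the upper half-plane. Integrating along segments shows that $\Psi$ is injective. So it has an open image and a continuous inverse.

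The image meets the strip $0<\operatorname{Im}\Psi<n\pi$, as one sees for small imaginary $y$. It is also relatively closed in the strip. Indeed, $|\Psi|\to\infty$ as $y$ approaches $0$, $1$, or $\infty$, and $\operatorname{Im}\Psi$ tends to $n\pi$, $0$, or $-\pi$ at every other real point. Hence the image contains the strip.

For odd $n$, the negative root solves $|y|^n(1+|y|)e^{w|y|}=b$, whose left side increases in $|y|$ from $0$ to $\infty$. Finally, $y(1-y)^{1/n}e^{-wy/n}$ is invertible near zero. For small $b$, the preimage of $b^{1/n}e^{ik\pi/n}$ solves $\Psi(y)=\log b+ik\pi$, and it tends to zero with $b$.
\end{IEEEproof}

\begin{theorem}\label{thm:exp}
Consider a VBR server whose $c_k$ are exponential with mean one.
\begin{enumerate}
\item[(a)] If $N$ is a Poisson variable with mean $w$, then
\[
C_{\rm win}=\frac{\Pr(N\ge d)}{\Pr(N\ge d-1)} .
\]
\item[(b)] Let $d\ge2$. For $r>0$, put $b=r(1+r)^{d-1}e^{-w(1+r)}$, take $y_1,\dots,y_{d-1}$ from Lemma~\ref{lem:roots}, and set
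\[
\theta(r)=r+\sum_{j=1}^{d-1}y_j,\qquad z(r)=\frac{b}{(1+r)\prod_{j=1}^{d-1}|y_j|}.
\]
Every $\theta>0$ equals $\theta(r)$ for some $r>0$, and for any such $r$ we have $\gwin(-\theta)=-\frac1\theta\log z(r)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:pack}(c), the vector $(X_{t-d+1},\dots,X_t)$ is a Markov chain on $\Omega=\{\xi:\xi_1\le\dots\le\xi_d\le\xi_1+w\}$, started at $0$. Its transition is
\[
\xi'=(\xi_2,\dots,\xi_d,\xi_{d+1}),\qquad \xi_{d+1}=\min\{\xi_d+c,\ \xi_1+w\}.
\]

(a) For $d=1$, the rate is $E[\min\{c,w\}]=1-e^{-w}$, as claimed. Let $d\ge2$. The transition is monotone and commutes with adding a constant. So starting from any $\xi\in\Omega$ with $\xi_d=0$ changes $X_t$ by at most $w$.

Let the gaps $v_i=\xi_{i+1}-\xi_i$ for $i<d$ be i.i.d.\ exponential, conditioned on having sum at most $w$. The next gap is $v_d=\min\{c,\,w-v_1-\dots-v_{d-1}\}$. Write $V=v_2+\dots+v_{d-1}$. For $0\le y\le w-V$, the density of $(v_2,\dots,v_{d-1})$ on the event $\{v_d>y\}$ is, up to normalization,
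\[
e^{-V}e^{-y}\int_0^{w-V-y}e^{-v}\,dv=e^{-V}\int_y^{w-V}e^{-v}\,dv .
\]
Hence $(v_2,\dots,v_d)$ has the same law as $(v_1,\dots,v_{d-1})$. It follows that
\[
C_{\rm win}=E[v_d]=\int_0^\infty e^{-y}\Pr(v_1+\dots+v_{d-1}+y<w)\,dy=\frac{\Pr(S(0,d)\le w)}{\Pr(S(0,d-1)\le w)},
\]
which is the claim.

(b) The function $\theta(r)$ is real and continuous. Since $b\to0$ both as $r\to0$ and as $r\to\infty$, we have $\theta(0+)=0$ and $\theta(\infty)=\infty$. So every positive value is attained.

The number $y_d=1+r$ is a further root of Eq.~\eqref{eq:bethe}. Define
\[
u_r(\xi)=e^{\xi_d}\,\frac{\det\bigl[y_j^{i-1}e^{-y_j\xi_i}\bigr]_{i,j=1}^d}{\det\bigl[y_j^{i-1}\bigr]_{i,j=1}^d}.
\]
This function is real, because conjugation permutes the roots. It satisfies $u_r(0)=1$ and $u_r(\xi+a\mathbf 1)=e^{-\theta(r)a}u_r(\xi)$.

For any root $y$ of Eq.~\eqref{eq:bethe},
\begin{align*}
E\bigl[e^{\xi_{d+1}}y^{d-1}e^{-y\xi_{d+1}}\bigr]
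&=e^{\xi_d}y^{d-1}\Bigl(\int_{\xi_d}^{\xi_1+w}e^{-yv}\,dv+e^{-y(\xi_1+w)}\Bigr)\\
&=e^{\xi_d}\bigl(y^{d-2}e^{-y\xi_d}+b\,y^{-1}e^{-y\xi_1}\bigr).
\end{align*}
Insert this into the last row of the determinant for $u_r(\xi')$. The first summand duplicates row $d-1$ and drops out. Moving the last row to the top and extracting $y_j^{-1}$ from column $j$ gives
\begin{equation}\label{eq:eigen}
E[u_r(\xi')]=\frac{(-1)^{d-1}b}{\prod_{j=1}^dy_j}\,u_r(\xi)=z(r)\,u_r(\xi).
\end{equation}
Here we used that $y_1,\dots,y_{d-1}$ consist of conjugate pairs and, when $d$ is even, one negative number.

It remains to show that $u_r>0$ on $\Omega$. The ratio of determinants equals the determinant whose $(i,j)$ entry is the divided difference of $y\mapsto y^{i-1}e^{-y\xi_i}$ at $y_1,\dots,y_j$. It is therefore jointly continuous in $(r,\xi)$, including at $r=0$, where the nodes are $0,\dots,0,1$. At $r=0$ the matrix is triangular with diagonal $1,\dots,1,e^{-\xi_d}$, so $u_0\equiv1$.

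The set of $r\ge0$ for which $u_r>0$ on $\Omega$ thus contains $0$. It is open, since $\Omega\cap\{\xi_d=0\}$ is compact. Let $r>0$ be a limit point of this set, so that $u_r\ge0$. From any state $\xi$, a run of $d-1$ small values of $c$ has positive probability. It leads arbitrarily close to $\xi_d\mathbf 1$, where $u_r$ is positive. Applying Eq.~\eqref{eq:eigen} $d-1$ times gives $u_r(\xi)>0$. So the set is also closed, and equals $[0,\infty)$.

Consequently, $u_r(\xi)$ lies between two positive multiples of $e^{-\theta(r)\xi_d}$. By Eq.~\eqref{eq:eigen}, $E[e^{-\theta(r)X_t}]$ lies between two positive multiples of $z(r)^t$.
\end{IEEEproof}

For example, take the parameters of \cite[Sec.~IV-C]{SLB} with an average rate of 1~Gbps, slots of 1~ms, $d=10$~ms, and $w=5$~Mb. Part (a) gives $C_{\rm win}\approx467$~Mbps. Eq.~\eqref{eq:old}, optimized over $\theta$, guarantees about 415~Mbps, and the upper bound $w/d$ is 500~Mbps.

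The exponential case also determines the average rate of other servers when the window is close to the bandwidth-delay product. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

\begin{corollary}\label{cor:sqrt}
Consider a VBR server with mean $C$ and variance $\sigma^2\in(0,\infty)$. If $d\to\infty$ and $w=Cd+\lambda\sigma\sqrt d+o(\sqrt d)$ for a fixed $\lambda\in\mathbb R$, then
\[
C_{\rm win}=C-\frac{\sigma}{\sqrt d}\,\frac{\varphi(\lambda)}{\Phi(\lambda)}+o(d^{-1/2}).
\]
\end{corollary}

\begin{IEEEproof}
Let $I^\circ(s,t)$ be the largest weight of a packing whose intervals all have exactly $d$ slots. Extending intervals as in Lemma~\ref{lem:pack}, from last to first, gives $I^\circ(0,t)\le I(0,t)\le I^\circ(-d,t)$. Let $\ell=C-C_{\rm win}=\lim_tE[I(0,t)]/t$. For every integer $T\ge1$,
\begin{equation}\label{eq:sand}
\frac{E[I^\circ(0,(T+1)d)]}{(T+1)d}\le\ell\le\frac{E[I^\circ(0,(T+1)d)]}{Td}.
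\end{equation}
The left inequality follows by joining packings. For the right one, divide time into blocks of $Td$ slots, and assign each interval to the block containing its first slot.

Let $B_d(u)=(S(0,\lfloor du\rfloor)-C\lfloor du\rfloor)/(\sigma\sqrt d)$ and $\lambda_d=(w-Cd)/(\sigma\sqrt d)$. Then $I^\circ(0,Td)/(\sigma\sqrt d)$ is the supremum of $\sum_i(B_d(u_i+1)-B_d(u_i)-\lambda_d)$ over families of disjoint intervals $[u_i,u_i+1)\subset[0,T]$. This functional is Lipschitz in $\lambda_d$ and, with the uniform norm, in $B_d$. By Donsker's theorem, and uniform integrability from Doob's $L^2$ inequality, its mean converges to a finite number $\mu_T$ that depends only on $T$ and $\lambda$.

By Eq.~\eqref{eq:sand}, all limit points of $\sqrt d\,\ell/\sigma$ lie in $[\mu_{T+1}/(T+1),\,\mu_{T+1}/T]$ for every $T$. So the limit exists and is the same for all servers. For the exponential server, Theorem~\ref{thm:exp}(a) gives $\ell=\Pr(N=d-1)/\Pr(N\ge d-1)$. By the local and ordinary central limit theorems, $\sqrt d\,\ell\to\varphi(\lambda)/\Phi(\lambda)$.
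\end{IEEEproof}

The same function appears in the asymptotics of the Erlang loss formula \cite{Jagerman}. For $w=Cd$, the rate guaranteed by Eq.~\eqref{eq:old} is at most $\min\{\gamma_S(-\theta),\,C-(\log d)/(\theta d)\}$. For every choice of $\theta$, this falls short of $C$ by at least a constant multiple of $\sqrt{(\log d)/d}$. The true loss is asymptotic to $\sigma\sqrt{2/(\pi d)}$.

\section{Service Processes with Time Correlations}\label{sec:mm}

Let $(Z_k)$ be a stationary Markov chain on a finite set. We assume that its transition matrix $P=(p_{ik})$ has positive entries, and denote its stationary law by $\pi$. Given the chain, the $c_k$ are independent, and the distribution of $c_k$ depends only on $Z_k$. The strength of the correlations is measured by
\[
R=\max_{i,j,k,l}\frac{p_{ik}\,p_{jl}}{p_{il}\,p_{jk}}\ \ge1 .
\]

\subsection{Change of measure for Markov-modulated processes}

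Let $D$ be the diagonal matrix with entries $D_{ii}=E[e^{-\theta c_k}\mid Z_k=i]$. Let $m$ and $v$ be the Perron eigenvalue and right eigenvector of $L=PD$, so that $\gamma_S=-\frac1\theta\log m$.

We use the standard exponential tilt of such a process (see, e.g., \cite{Chang}). Under $Q$, the chain is stationary with transition probabilities $q_{ik}=p_{ik}D_{kk}v_k/(mv_i)$, and the service distribution in state $i$ is weighted by $e^{-\theta c}/D_{ii}$. For any function $Y\ge0$ of the states and service amounts in $[s,t)$,
\begin{equation}\label{eq:com}
E\bigl[e^{-\theta S(s,t)}Y;\,Z_{t-1}=k\mid Z_{s-1}=i\bigr]=m^{t-s}\,\frac{v_i}{v_k}\,E_Q\bigl[Y;\,Z_{t-1}=k\mid Z_{s-1}=i\bigr].
\end{equation}

\begin{lemma}\label{lem:mix}
For such $Y$ and every state $i$, we have $R^{-1}E[Y]\le E[Y\mid Z_{s-1}=i]\le R\,E[Y]$. The same holds under $Q$.
\end{lemma}

\begin{IEEEproof}
Summing $p_{ik}p_{jl}\le Rp_{il}p_{jk}$ over $l$ gives $p_{ik}\le Rp_{jk}$ for all $i,j,k$. Averaging with respect to $\pi$ gives $\pi_k/R\le p_{ik}\le R\pi_k$. Now condition on $Z_s$. The matrix $(q_{ik})$ has the same value of $R$, since it arises from $P$ by scaling rows and columns.
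\end{IEEEproof}

\subsection{Bounds for a Markov-modulated server with feedback}

The coefficients now become matrices. For $0\le j<d$, set
\begin{align*}
\mathbf A_j(i,k)&=E_Q\bigl[G_j;\,Z_{t-1}=k\mid Z_{t-d-j-1}=i\bigr],\\
\mathbf a_j(i,k)&=E_Q\bigl[G_j-G_{j-1};\,Z_{t-1}=k\mid Z_{t-d-j-1}=i\bigr].
\end{align*}
Let $\rho(\cdot)$ denote the spectral radius. We set $\lz=\max_j\rho(\mathbf A_j)^{1/(d+j)}$, and define $\uz\ge1$ by
\begin{equation}\label{eq:mroot}
\rho\Bigl(\sum_{j=0}^{d-1}\uz^{\,-d-j}\,\mathbf a_j\Bigr)=1 .
\end{equation}
The solution exists and is unique, because $\mathbf a_0$ is positive with row sums at least one, and $\mathbf a_j\ge0$. We define $\lg$ and $\ug$ by Eq.~\eqref{eq:gam}.

\begin{theorem}\label{thm:mm}
For a Markov-modulated server as above and all $\theta>0$, $w>0$, $d\ge1$, the effective capacity $\gwin$ exists and lies in $[\lg,\ug]$, where
\begin{equation}\label{eq:mgap}
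\ug-\lg\ \le\ \min\Bigl\{\frac{1+2\log R}{\theta d},\ (2R^2-1)(\gamma_S-\ug)\Bigr\}.
\end{equation}
For all $t\ge0$,
\begin{equation}\label{eq:mmgf}
R^{-1}e^{-\theta w}e^{-\theta\ug t}\le\Mwin(t)\le R\,e^{-\theta[\lg]^+t}.
\end{equation}
If the chain is reversible and $P$ has no negative eigenvalues, then
\begin{equation}\label{eq:rev}
\Mwin(t)\le e^{-\theta[\lg]^+t}\le\bigl(m^d+d\,e^{-\theta w}\bigr)^{\lfloor t/d\rfloor}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{Bounds on the MGF.} Lemmas~\ref{lem:pack}(a) and~\ref{lem:mix} give
\[
R^{-1}\Mwin(s)\Mwin(t)\le\Mwin(s+t)\le Re^{\theta w}\Mwin(s)\Mwin(t).
\]
By Fekete's lemma, $\gwin$ exists, and Eq.~\eqref{eq:mmgf} holds with $\gwin$ in place of both $\ug$ and $[\lg]^+$.

Let $\mathbf f_t$ be the row vector with entries $E_Q[F_t;Z_{t-1}=k]$. By Eq.~\eqref{eq:com}, $\Mwin(t)$ agrees with $m^t\mathbf f_t\mathbf 1$ up to factors that are bounded in $t$. Lemma~\ref{lem:renew} and the Markov property give, entrywise for $t\ge2d-1$,
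\[
\mathbf f_{t-d-j}\,\mathbf A_j\le\mathbf f_t\le\sum_{i=0}^{d-1}\mathbf f_{t-d-i}\,\mathbf a_i .
\]
Iterating the left inequality shows that $\mathbf f_t$ grows at rate at least $\lz$. Let $\mathbf e$ be the left Perron vector of the matrix in Eq.~\eqref{eq:mroot}. The right inequality gives $\mathbf f_t\le K\uz^{\,t}\mathbf e$ by induction, for a suitable $K$. Hence $\lg\le\gwin\le\ug$. Since $\gwin\ge0$, Eq.~\eqref{eq:mmgf} follows.

\emph{The gap.} Let $A_j$ and $a_j$ be the scalars in Eq.~\eqref{eq:A} for the present $Q$. The spectral radius of a non-negative matrix lies between its smallest and largest row sums. So Lemma~\ref{lem:mix} gives
\[
\uz^{\,d}\le R\sum_{j<d}a_j\uz^{\,-j},\qquad A_j\le R\,\lz^{\,d+j}\le R\,\lz^{\,d}\,\uz^{\,j}.
\]
By Lemma~\ref{lem:jensen}, $\uz^{\,d}\le eR^2\lz^{\,d}$.

Next, apply Lemma~\ref{lem:mix} to $G_0-1$, to $G_j-G_{j-1}$ for $j\ge1$, and to $G_{d-1}-1$. This gives $\uz^{\,d}\le1+R(A_{d-1}-1)$ and $\lz^{\,2d-1}\ge1+(A_{d-1}-1)/R$. By Bernoulli's inequality,
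\[
\uz^{\,d}\le1+R^2(\lz^{\,2d-1}-1)\le\lz^{\,R^2(2d-1)}.
\]
Taking logarithms in the two estimates yields Eq.~\eqref{eq:mgap}.

\emph{The reversible case.} Here $P$ is a positive semidefinite contraction on $\ell^2(\pi)$. Let $\chi(i)=E[e^{-\theta\Swin(0,t)}\mid Z_0=i]$ for $t\ge1$. By Lemma~\ref{lem:pack}, $\Swin(0,t)$ is unchanged when the order of the slots is reversed. Reversibility thus gives $\chi(i)=E[e^{-\theta\Swin(0,t)}\mid Z_{t-1}=i]$. Therefore,
\[
\Mwin(2t)\ge\langle\chi,P\chi\rangle_\pi\ge\langle\chi,\mathbf 1\rangle_\pi^2=\Mwin(t)^2 .
\]
Iteration gives $\Mwin(t)\le e^{-\theta\gwin t}$, and hence the first inequality in Eq.~\eqref{eq:rev}.

For the second, use $G_0\le1+g_0$ and $G_j-G_{j-1}\le g_j$ for $j\ge1$. With $V=\operatorname{diag}(v)$, Eq.~\eqref{eq:com} gives the entrywise bounds
\[
m^{d}\,V\mathbf a_0V^{-1}\le L^d+e^{-\theta w}P^d,\qquad m^{d+j}\,V\mathbf a_jV^{-1}\le e^{-\theta w}P^dL^j\quad(j\ge1).
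\]
By Eq.~\eqref{eq:mroot} and $\uz\ge1$,
\[
(m\uz)^d\le\rho\Bigl(L^d+e^{-\theta w}\sum_{j<d}m^{-j}P^dL^j\Bigr).
\]
Every term on the right begins with a factor $P^{1/2}$. Moving this factor to the end preserves the spectral radius of the sum, and replaces $L$ throughout by $\tilde L=P^{1/2}DP^{1/2}$. The matrix $\tilde L$ is self-adjoint on $\ell^2(\pi)$ and has the same non-zero spectrum as $L$, so its norm is $m$. The triangle inequality now gives $e^{-\theta d\lg}=(m\uz)^d\le m^d+de^{-\theta w}$.
\end{IEEEproof}

The two-state chains of \cite{SLB} satisfy $p_{01}+p_{10}<1$. If $p_{01}$ or $p_{10}$ vanishes, the stationary chain is constant and Theorem~\ref{thm:vbr} applies. Otherwise, the chain is reversible with positive eigenvalues, and $R=p_{00}p_{11}/(p_{01}p_{10})$. The right side of Eq.~\eqref{eq:rev} is then the bound of \cite[Theorem~3 and Corollary~4]{SLB}. For the On-Off example there, with $p_{00}=0.2$ and $p_{11}=0.9$, we have $R=2.25$. Our bounds on the effective capacity then differ by less than $2.63/(\theta d)$ for all $\theta$, $w$, and $d$.

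\section{Conclusions}\label{sec:concl}

We have enclosed the effective capacity of a window flow control loop with non-negative i.i.d.\ service in an interval of length at most $1/(\theta d)$. A corresponding result holds for service modulated by a finite Markov chain with positive transition probabilities. Both rest on a renewal inequality that accounts for the overlap of neighboring feedback intervals. For exponential service, the effective capacity is now known exactly. For general i.i.d.\ service with fixed $w/d<\gamma_S$, we have located the correction of order $1/d$ only up to the width of that interval, and its exact coefficient remains open. So does an analogue of Theorem~\ref{thm:sharp} for Markov-modulated service.

\begin{thebibliography}{99}
\bibitem{ACOR} R. Agrawal, R. L. Cruz, C. Okino, and R. Rajan, ``Performance bounds for flow control protocols,'' \emph{IEEE/ACM Trans. Netw.}, vol.~7, 1999.
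\bibitem{BH} F. Baccelli and D. Hong, ``Analytic expansions of max-plus Lyapunov exponents,'' \emph{Ann. Appl. Probab.}, vol.~10, 2000.
\bibitem{BS} M. Beck and J. Schmitt, ``Window flow control in stochastic network calculus -- the general service case,'' in \emph{Proc. VALUETOOLS}, 2015.
\bibitem{BW} A. W. Berger and W. Whitt, ``Asymptotics for open-loop window flow control,'' \emph{J. Appl. Math. Stochastic Anal.}, vol.~7, 1994.
\bibitem{Bouillard} A. Bouillard, ``Sub-additive service curves in the network calculus analysis,'' arXiv:2604.18370, 2026.
\bibitem{Chang} C.-S. Chang, \emph{Performance Guarantees in Communication Networks}. Springer, 2000.
\bibitem{CCLT} C.-S. Chang, R. L. Cruz, J.-Y. Le Boudec, and P. Thiran, ``A min,+ system theory for constrained traffic regulation and dynamic service guarantees,'' \emph{IEEE/ACM Trans. Netw.}, vol.~10, 2002.
\bibitem{DL} B. Derrida and J. L. Lebowitz, ``Exact large deviation function in the asymmetric exclusion process,'' \emph{Phys. Rev. Lett.}, vol.~80, 1998.
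\bibitem{Fidler} M. Fidler, ``An end-to-end probabilistic network calculus with moment generating functions,'' in \emph{Proc. IWQoS}, 2006.
\bibitem{HWS} A. Hamscher, L. Wildberger, and J. Schmitt, ``Per-flow performance guarantees in networked systems with complex feedback structures,'' in \emph{Proc. ECRTS}, 2025.
\bibitem{Harremoes} P. Harremo\"es, ``Some new maximal inequalities,'' \emph{Statist. Probab. Lett.}, vol.~78, 2008.
\bibitem{Jagerman} D. L. Jagerman, ``Some properties of the Erlang loss function,'' \emph{Bell Syst. Tech. J.}, vol.~53, 1974.
\bibitem{LF} R. L\"ubben and M. Fidler, ``A benchmark for the performance of time-varying closed-loop flow control with application to TCP,'' arXiv:1609.00653, 2016.
\bibitem{Martin} J. B. Martin, ``Batch queues, reversibility and first-passage percolation,'' \emph{Queueing Syst.}, vol.~62, 2009.
\bibitem{Pickands} J. Pickands III, ``Upcrossing probabilities for stationary Gaussian processes,'' \emph{Trans. Amer. Math. Soc.}, vol.~145, 1969.
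\bibitem{Schutz} G. M. Sch\"utz, ``Exact solution of the master equation for the asymmetric exclusion process,'' \emph{J. Stat. Phys.}, vol.~88, 1997.
\bibitem{Sep} T. Sepp\"al\"ainen, ``Exact limiting shape for a simplified model of first-passage percolation on the plane,'' \emph{Ann. Probab.}, vol.~26, 1998.
\bibitem{SLB} A. Shekaramiz, J. Liebeherr, and A. Burchard, ``Window flow control systems with random service,'' arXiv:1507.04631, 2015.
\bibitem{SY} D. Siegmund and B. Yakir, ``Tail probabilities for the null distribution of scanning statistics,'' \emph{Bernoulli}, vol.~6, 2000.
\bibitem{Spitzer} F. Spitzer, ``A combinatorial lemma and its application to probability theory,'' \emph{Trans. Amer. Math. Soc.}, vol.~82, 1956.
\bibitem{WN} D. Wu and R. Negi, ``Effective capacity: A wireless link model for support of quality of service,'' \emph{IEEE Trans. Wireless Commun.}, vol.~2, 2003.
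\end{thebibliography}
\end{document}
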